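# When Is V-MAX Invariant to Its Parameter? Exact Power Laws for Tempered Optimism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PAC-MDP algorithm V-MAX has an unusual empirical property: its cumulative reward appears not to suffer when its sample threshold $m$ is set far too high. However, its analysis allows a cost proportional to $m$ and does not explain this invariance. This paper determines when the invariance holds and what replaces it otherwise. For every MDP in which the maximal reward can be sustained in a region reachable from all states, we prove that the reward lost in $N$ episodes with exploring starts is $\Theta(m^\beta N^{1-\beta})$, for $N$ between polylogarithmic and linear in $m$. The exponent $\beta$ is a rational number that we compute from the transition graph, and a simple reachability test decides whether it is zero. Every rational in $[0,1)$ occurs. With $k$ states outside the region, the largest possible exponent is exactly $1-2^{1-k}$. In a communicating MDP without such a region, every action is tried $\Omega(m)$ times. The same laws govern greedy Q-learning with optimistic initial values and step size $1/m$. Finally, we give MDPs on which V-MAX loses nearly linearly in $m$ while the loss of R-MAX stays bounded.

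**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Reinforcement learning, Tempered optimism, Learning curves

## 1. INTRODUCTION

A *reinforcement learning* (RL) agent [10] must decide how much evidence to gather before it gives up on an action. In R-MAX [2], a single parameter makes this decision: a state-action pair is presumed to be as good as possible until it has been tried $m$ times. A large $m$ yields *probably approximately correct* (PAC) guarantees [5, 9], but the agent pays for it by repeating poor actions.

Rao and Whiteson [8] proposed V-MAX, which *tempers* this optimism by applying it only to those of the $m$ tries that have not yet occurred. V-MAX retains the guarantee of R-MAX, and in their experiments its cumulative reward stopped depending on $m$ once $m$ was large. If this held in general, an agent could obtain arbitrarily high accuracy and confidence at no extra cost.

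Unfortunately, the existing theory does not say whether it does. The proof in [8] bounds the number of mistakes by a quantity proportional to $m$, and we know of no later analysis of the invariance.

This paper gives such an analysis. Call the set of states in which maximal reward can be collected forever the *haven*. For communicating MDPs, in which every state can be reached from every other, there are three regimes.

1. If the haven can be reached from every state using only actions that postpone the next possible loss of reward for as long as possible, then the loss of V-MAX is bounded independently of $m$. The benchmarks of [8] have this property.
2. If a haven exists but this condition fails, then the loss over episodes with exploring starts grows as $m^\beta$ for a rational $0<\beta<1$. We determine $\beta$ for every MDP, with matching upper and lower bounds.
3. If there is no haven, then V-MAX tries every action $\Omega(m)$ times. Any strict overestimate of the maximal reward puts it in this regime.

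Fractional exponents arise because tempering compounds along paths. A loss that lies two steps ahead is shrunk twice, so the agent prefers postponing a loss to accepting it and making progress. The resulting traps can be nested. On a chain of about $\log_2\log_2 m$ states, the loss is already a constant fraction of $m$.

Section 2 reviews V-MAX and related work. Section 3 presents an algorithm that computes $\beta$ and proves the power law. Section 4 applies the results to examples, and Section 5 discusses what remains open.

## 2. BACKGROUND

We consider a finite MDP $M$ with states $S$, actions $A$ and discount factor $0<\gamma<1$. The agent is given an upper bound $R_{\max}$ on the non-negative rewards. We scale it to 1 and write $V_{\max}=1/(1-\gamma)$.

The *loss* of a step with reward $r$ is $1-r$. The total loss before timestep $t$ is $L_t$, so minimising $L_t$ is the same as maximising cumulative reward, the metric used in [8]. A timestep is an *$\epsilon$-mistake* if the agent's policy is more than $\epsilon$ from optimal in the current state. The *sample complexity* is the number of such timesteps [5].

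For a pair $p=(s,a)$, let $n_t(p)$ be the number of tries before timestep $t$. Its $i$th try occurs at timestep $t_i$ and yields loss $c_i$ and next state $y_i$. The *successors* of $p$ are the states to which it leads with positive probability. The pair is *lossless* if its loss is almost surely zero, and *lossy* otherwise.

V-MAX acts greedily with respect to optimistic values $\tilde Q$. We work with the *deficits* $D(p)=V_{\max}-\tilde Q(p)$ and $D(s)=\min_a D(s,a)$, and write $D_t$ for their values at the start of timestep $t$. Deficits are initially zero, and the V-MAX backup [8, Equation 4] becomes

$$D(p)\leftarrow\frac1m\sum_{i\le\min(n(p),m)}\big(c_i+\gamma D(y_i)\big).\tag{1}$$

After each of the first $m$ tries of any pair, V-MAX sweeps through the pairs with this backup one or more times. Deficits never decrease [8, Lemma 2]: by induction on backups, the sum only gains terms and its terms only grow.

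In a bandit problem, where there is no second term, (1) selects the action with the least cumulative loss. For Bernoulli rewards this is the *least failures rule*. Kelly [6] obtained it as a limit of Bayes-optimal rules, and Bechhofer and Kulkarni [1] used it to shorten a fixed-size sampling plan. Tamatsukuri and Takahashi [11] study the same index with an aspiration level in place of $R_{\max}$, with the aim of bounded regret. Since these works concern a single state, the compounding studied here does not arise in them.

A model-free relative of V-MAX is greedy *Q-learning* [12] with optimistic initial values [10]. With initial value $V_{\max}$ and step size $1/m$, its update is

$$D(p)\leftarrow\Big(1-\frac1m\Big)D(p)+\frac1m\big(c+\gamma D(y)\big).\tag{2}$$

Even-Dar and Mansour [3] prove that greedy Q-learning becomes near-optimal when its initial values are sufficiently large. Koenig and Simmons [7] show that penalising every action can turn an intractable search for a goal into one that is polynomial in the number of states. Their observation that free actions matter is the closest precedent for ours. We fix the MDP instead and find the exact dependence on $m$, for any pattern of free actions and for stochastic transitions.

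## 3. METHOD

To see how invariance can fail, consider an MDP with two states and an absorbing haven. In state 1, both actions lose 1; one stays put and the other leads to state 2. In state 2, one action returns to state 1 without loss, while the other loses 1 and sometimes reaches the haven. A single failed attempt gives the latter action a deficit of at least $1/m$. By contrast, after $n$ round trips the returning action has a deficit of order $(n/m)^2$. The agent therefore makes about $\sqrt m$ round trips before its second attempt.

The two states now behave like a single state that is left only rarely, and this composite state can be part of a larger trap. Our approach is to merge traps repeatedly. The idea of such a hierarchy is borrowed from the cycle decomposition of Freidlin and Wentzell [4]. There the exit rates are given, whereas here they depend on the agent's own counts and must be solved for.

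### 3.1 The Exponent Algorithm

Let $Z_0=S$, and let $Z_j$ be the set of states having a lossless action whose successors all lie in $Z_{j-1}$. These sets decrease.

**Definition 1.** The *haven* is $Z=\bigcap_j Z_j$. A pair is *safe* if it is lossless and all its successors lie in $Z$. The *depth* $d(s)$ is the least $j$ such that $s\notin Z_j$, with $d(s)=\infty$ on $Z$.

A state has a safe action exactly when it lies in $Z$. Let $k=|S\setminus Z|$, which we assume is positive, and let $d_{\max}\le k$ be the largest finite depth. For positive *weights* $w$ on $S\setminus Z$, extended by $w=\infty$ on $Z$, define

$$b_w(p)=\begin{cases}0&\text{if $p$ is lossy,}\\ \min\{w(y): y\text{ is a successor of }p\}&\text{if $p$ is lossless.}\end{cases}$$

This quantity is finite exactly for unsafe pairs. Setting $d(p)=1+b_d(p)$, we have $d(s)=\max_a d(s,a)$. An action that attains this maximum is called *delaying*.

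For the rest of this subsection, assume that $Z$ is reachable from every state. Algorithm 1 maintains weights and a partition of $S\setminus Z$ into *blocks*. An *exit* of a block $B$ is a pair $p=(s,a)$ with $s\in B$ and some successor outside $B$. It is *tight* if $1+b_w(p)=w(s)$. The *tight graph* has the blocks and $Z$ as vertices. It has an edge from a block $B$ to a vertex $B'\ne B$ whenever a tight exit of $B$ has a successor in $B'$.

Given a factor $\kappa_B$ for each block, let $\kappa w$ denote the weights obtained by multiplying $w$ by $\kappa_B$ on $B$. The algorithm chooses these factors to satisfy

$$\kappa_B=\max_{(s,a)\text{ an exit of }B}\frac{1+b_{\kappa w}(s,a)}{w(s)}\qquad\text{for every block }B.\tag{3}$$

**Algorithm 1: Exponent**

```
Input: the successors of each pair, and which pairs are lossless
1  w ← d; partition S \ Z into single states
2  while some block cannot reach Z in the tight graph do
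3      X ← a strongly connected set of blocks with no outgoing edge
4      merge X into one block
5      κ ← the greatest solution of (3) with entries in (0, 1]
6      w ← κw
7  end
8  return β = 1 − min w
```

The output does not depend on $\gamma$ or on the sizes of the nonzero probabilities and losses.

**LEMMA 1.** *Algorithm 1 is well defined and performs at most $k-1$ merges. Each factor $\kappa_B$ lies in $[1/k,1]$. Whenever Line 2 is reached, the weights are rational and at most $k$, every block has a tight exit, and every exit $(s,a)$ satisfies*

$$1+b_w(s,a)\le w(s).\tag{4}$$

PROOF. Every block has an exit because $Z$ is reachable. Initially, (4) holds because $d(s)=\max_a d(s,a)$. If $d(s)=1$, every exit of $\{s\}$ is tight. Otherwise a delaying action has a successor of depth $d(s)-1$, and so is a tight exit.

Suppose the claims hold at Line 2 and some block cannot reach $Z$. The blocks reachable from it contain a set $X$ as in Line 3. Every block has an outgoing edge, so $X$ contains at least two blocks. This bounds the number of merges.

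Merging creates no new exits and so preserves (4). The right side of (3) is monotone and continuous in $\kappa$. It is always at least $1/k$, and by (4) it is at most 1 when all factors are 1. Iterating it from that point therefore converges to the greatest solution, which has entries in $[1/k,1]$. Equation 3 says exactly that the new weights satisfy (4) with a tight exit in each block.

Finally, fix the maximising exits and minimising successors in (3). Then $\kappa=v+U\kappa$ for a positive rational vector $v$ and a non-negative rational matrix $U$. Since $U\kappa<\kappa$ in every coordinate, $U$ has spectral radius below 1. Hence $\kappa=(I-U)^{-1}v$ is rational, and it can be found by solving finitely many linear systems. $\square$

**LEMMA 2.** *If $Z$ is reachable from every state through delaying actions, then no merge occurs and $\beta=0$. Otherwise,*

$$1/d_{\max}\le\beta\le1-2^{1-k}.$$

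PROOF. Initially, the tight exits are the delaying actions that can leave their state, and $\min d=1$. This gives the first claim.

Otherwise, let $X$ be the first set merged. It contains a state of depth 1, since a state of greater depth has an edge to one of smaller depth. No exit $(s,a)$ of the merged block is delaying, so $d(s,a)\le d(s)-1$. Thus $\kappa_X\le1-1/d_{\max}$. Weights never increase, so $\beta\ge1/d_{\max}$.

For the upper bound, say that a set of states has a *gap* if two consecutive values $u<u'$ in its sorted list of weights satisfy $u'>2u$. We show that no block ever has a gap. This holds initially and is preserved by Line 6.

Suppose that a merge of $X$ creates a gap $(u,u')$. Each constituent block has no gap, so it lies entirely below or entirely above this one. Every block contains a weight of at least 1 by (4), so $u\ge1$. A tight exit $(s,a)$ of an upper block therefore has

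$$b_w(s,a)=w(s)-1>2u-1\ge u.$$

This exit is lossless and all its successors have weight above $u$. Hence no edge leads from an upper block to a lower one, contradicting strong connectivity.

Each final block has no gap, at most $k$ states, and a weight of at least 1. Therefore $\min w\ge2^{1-k}$. $\square$

### 3.2 Cumulative Loss of V-MAX

We now show that $\beta$ governs the loss. We first relate deficits to counts one step at a time (Lemmas 3 and 4). We then carry these relations through Algorithm 1 (Lemmas 5 and 6) and deduce the main result in Theorem 1.

Whenever the agent is in $Z$, the environment may complete the current *episode* and restart the agent in any state. The agent keeps what it has learned, and a restart is not recorded as a transition. The setting of [8] is that of a single unending episode.

Call $t$ *early* if $n_t(p)\le m$ for every unsafe pair $p$. We need only the following properties of V-MAX.

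**Definition 2.** A *tempered learner* always takes an action of least deficit, breaking ties arbitrarily. At every early $t$, its deficits are non-negative, safe pairs have deficit zero, and

$$D_{t'}(p)\le4D_t(p)\qquad\text{for all $p$ and all }t'\le t.\tag{5}$$

In addition, every unsafe pair satisfies

$$\frac1{4m}\sum_{i\le n_t(p)}\big(c_i+\gamma D_{t_i}(y_i)\big)\le D_t(p)\le\frac1m\sum_{i\le n_t(p)}\Big(c_i+\gamma\max_{t'\le t}D_{t'}(y_i)\Big).\tag{6}$$

Under both (1) and (2), safe pairs keep deficit zero, by induction on updates. V-MAX satisfies (5) and (6) with any planning tolerance, since its deficits never decrease and each pair is backed up after each of its first $m$ tries. Q-learning satisfies them for $m\ge2$, as follows by unrolling (2) and using $(1-1/m)^m\ge1/4$. Thus both are tempered learners.

Inequality (5) also holds for states. Applying (6) to the largest deficit seen so far shows that, at early $t$,

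$$D_t(s)\le V_{\max}\min(1,L_t/m).\tag{7}$$

Draw the sequence of outcomes of each pair in advance, and fix $\delta>0$. By the strong law of large numbers, there are $\rho>0$ and $n_0\ge1$ such that the following event has probability at least $1-\delta$:

> For every unsafe pair and every $j\ge n_0$, each of the batches of tries $1,\dots,j$ and $j+1,\dots,2j$ leads to every successor at least $\rho j$ times. If the pair is lossy, each batch also loses at least $\rho j$.

We work on this event from now on, so the remaining arguments are deterministic. Constants depend only on $M$ and $\delta$, the symbol $\lesssim$ hides such a constant, and $m$ is sufficiently large. Write $x_t(p)=n_t(p)/m$.

**LEMMA 3.** *Let $t$ be early, let $p=(s,a)$ be unsafe, and let $x=x_t(p)$.*

*(a) We have $D_t(s)\lesssim x$. If $p$ is lossless, then $D_t(s)\lesssim x\max_y D_t(y)$, where $y$ ranges over its successors.*

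*(b) Suppose $n_t(p)\ge2n_0+2$. If $p$ is lossy, then $D_t(s)\gtrsim x$. In any case, there is a $\tau\le t$ such that, for each successor $y$, the pair has led to $y$ at least $\rho\,n_t(p)/4$ times before $\tau$, and $D_t(s)\gtrsim xD_\tau(y)$.*

PROOF. Part (a) follows from $D_t(s)\le D_t(p)$ and (5)–(7).

For (b), let $n=n_t(p)$, $j=\lfloor(n-1)/2\rfloor$ and $\tau=t_{j+1}$. Then $j\ge\max(n_0,n/4)$, so the first batch gives the claim about visits. The pair was greedy at its $n$th try, so $4D_t(s)\ge D_{t_n}(s)=D_{t_n}(p)$. In the lower bound (6) on $D_{t_n}(p)$, keep only tries $j+1,\dots,2j$. If $p$ is lossy, these lose at least $\rho j$. At least $\rho j$ of them lead to $y$, and each of those has $D_{t_i}(y)\ge D_\tau(y)/4$. $\square$

**LEMMA 4.** *There is a constant $n_1$ such that, at early $t$, every unsafe pair $p=(s,a)$ with $n_t(p)\ge n_1$ satisfies $D_t(s)\gtrsim x_t(p)^{d(p)}$.*

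PROOF. We use induction on $d(p)$, enlarging $n_1$ at each of the finitely many steps. If $d(p)=1$, then $p$ is lossy and Lemma 3(b) applies.

Otherwise, take a successor $y$ of depth $d(p)-1$, and take $\tau$ from Lemma 3(b). Some pair $q$ at $y$ has $n_\tau(q)\gtrsim n_t(p)$, and $d(q)\le d(p)-1$. Since $x_t(p)\le1$, the inductive hypothesis gives $D_\tau(y)\gtrsim x_t(p)^{d(p)-1}$. Lemma 3(b) supplies the remaining factor. $\square$

Lemma 4 has two consequences.

**(E1)** At early timesteps, each unsafe pair at a state of $Z$ has been tried fewer than $n_1$ times, because such states have deficit zero.

**(E2)** If some timestep is not early, then at the last early one some state has $D(s)\gtrsim1$, because an unsafe pair has then been tried exactly $m$ times.

Now assume that $Z$ is reachable from every state. Given blocks and weights, define the *flow* of a block and the *level* of a state by

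$$f_t(B)=\max_{p\text{ an exit of }B}x_t(p),\qquad \ell_t(s)=D_t(s)^{1/w(s)}.$$

Restarts occur only in $Z$, so the agent can leave a block only by trying an exit. Hence a block that has been entered $e$ times satisfies

$$f_t(B)\ge\frac{e-1}{|S||A|\,m}.\tag{8}$$

We say that the blocks and weights are *calibrated at* $\phi\in[1/m,1]$ if, for all early $t$, all blocks $B$ and all $s,s'\in B$,

$$\ell_t(s)\lesssim\ell_t(s')+\phi,\tag{9}$$

$$f_t(B)\ge\phi\ \Longrightarrow\ \ell_t(s)\gtrsim f_t(B).\tag{10}$$

Both conditions are preserved when $\phi$ increases. The next lemma shows that a high level spreads along the tight graph.

**LEMMA 5.** *Suppose the blocks and weights at Line 2 are calibrated at $\phi$. Let $X$ be a set of blocks whose edges lead only to $X$ or to $Z$. At an early $t$, let $\Lambda$ be the largest level of a state in $X$, attained in block $B_0$. There is a constant $C_0$ such that, if $\Lambda\ge C_0\phi$, then every state in every block reachable from $B_0$ has level $\gtrsim\Lambda$. If $Z$ is also reachable from $B_0$, then the agent has entered $Z$ a number of times $\gtrsim m\Lambda$.*

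PROOF. For large $C_0$, the claim about levels holds in $B_0$ by (9). Suppose it holds in $B$. Let $p=(s,a)$ be a tight exit of $B$, and let $b=b_w(p)$.

By (7), $\Lambda\lesssim1$. If $p$ is lossless, each successor $y$ either lies in $Z$ and has deficit zero, or lies in $X$ and has $D_t(y)\le\Lambda^{w(y)}\lesssim\Lambda^b$. If $p$ is lossy, then $b=0$. In both cases, tightness and Lemma 3(a) give

$$\Lambda^{1+b}\lesssim D_t(s)\lesssim x_t(p)\Lambda^b.$$

Thus $n_t(p)\gtrsim m\Lambda\ge C_0$. For large $C_0$, the pair has therefore led to each successor $\gtrsim m\Lambda$ times. If a successor lies in $Z$, this proves the claim about entries. If it lies in a block $B'\ne B$, then (8) gives $f_t(B')\gtrsim\Lambda$. For large $C_0$ this flow is at least $\phi$, so (10) proves the claim for $B'$.

Only paths of at most $k$ edges are needed, so a single $C_0$ suffices. $\square$

**LEMMA 6.** *Whenever Line 2 is reached, the blocks and weights are calibrated at some $\phi\le(\ln m)^{O(1)}/m$. The first time, they are calibrated at $n_1/m$.*

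PROOF. Initially, (9) is trivial, and (10) follows from Lemma 4 because $d(s,a)\le d(s)$. There are fewer than $k$ iterations, so it suffices to show that each multiplies $\phi$ by at most $(\ln m)^{O(1)}$.

*Merging.* Apply Lemma 5 to the strongly connected set $X$. Either all its levels are below $C_0\phi$, or all are comparable to their maximum $\Lambda$. This proves (9) for the merged block.

An exit of the merged block is also an exit of a constituent. If $f_t(X)\ge\phi$, then (10) for that constituent gives $\Lambda\gtrsim f_t(X)$. If $f_t(X)$ exceeds a large enough constant multiple of $\phi$, then $\Lambda\ge C_0\phi$, and Lemma 5 gives (10) for all of $X$. After multiplying $\phi$ by a constant, the new partition is thus calibrated with the old weights.

*Rescaling.* Let $w'=\kappa w$. On a block $B$, the new levels are $\ell'=\ell^{1/\kappa_B}$. Raising (9) to the power $1/\kappa_B\ge1$ proves it for $\ell'$, since $\phi\le1$. When $f_t(B)\ge\phi$, the old bound (10) lets us drop $\phi$ from (9) before taking this power. Hence

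$$f_t(B)\ge\phi\ \Longrightarrow\ \ell'_t(s)\lesssim\ell'_t(s')\quad\text{for all }s,s'\in B.\tag{11}$$

It remains to prove (10) for $\ell'$. For $\psi\ge\phi$, let $G(\psi)$ be the least $G\ge1$ such that $f_t(B)\le G\ell'_t(s)$ whenever $t$ is early, $s\in B$ and $f_t(B)\ge\psi$. In that situation, the old bound (10) and $\kappa_B\ge1/k$ give $\ell'_t(s)\gtrsim\phi^k$. Thus $G(\phi)\lesssim m^k$. We claim that there are constants $C_1,C_2\ge1$ with

$$G(C_1\psi)\le C_2\,G(\psi)^{1-1/k}.\tag{12}$$

Let $p=(s,a)$ be an exit of $B$ with $x=x_t(p)=f_t(B)\ge C_1\psi$. Write $G=G(\psi)$ and $b=b_{w'}(p)$. We first show that

$$D_t(s)\gtrsim x\,(x/G)^b.\tag{13}$$

If $p$ is lossy, this is Lemma 3(b). Otherwise, take a successor $y$ with $w'(y)=b$, let $B'$ be its block, and take $\tau$ from Lemma 3(b). Then $f_\tau(B')\gtrsim x$: this follows from (8) if $B'\ne B$, and from the tries of $p$ itself if $B'=B$. For large $C_1$ this flow is at least $\psi$, so $\ell'_\tau(y)\gtrsim x/G$ by the definition of $G$. Lemma 3(b) now yields (13).

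By Lemma 1, $1+b\le w'(s)\le k$. Since $x/G\le1$, (13) implies $D_t(s)\gtrsim x^{w'(s)}G^{1-w'(s)}$, and therefore

$$\ell'_t(s)\gtrsim x\,G^{-(1-1/w'(s))}\ge x\,G^{-(1-1/k)}.$$

By (11), this bound extends to every state of $B$, which proves (12).

Iterating (12) gives

$$\ln G(C_1^j\phi)\le k\ln C_2+(1-1/k)^j\ln G(\phi).$$

For $j=\lceil k\ln\ln m\rceil$, the right side is bounded by a constant. Hence (10) holds for $\ell'$ at $C_1^j\phi\le\phi(\ln m)^{O(1)}$. $\square$

**THEOREM 1.** *Let $M$ be an MDP whose haven is reachable from every state, let $\beta$ be the output of Algorithm 1, and let $0<\delta<1$. There is a constant $C$ with the following property. Put $N_0=C$ if $\beta=0$ and $N_0=(\ln m)^C$ otherwise. For every sufficiently large $m$ and every tempered learner, with probability at least $1-\delta$, the following hold for all $N$ with $N_0\le N\le m/C$.*

*(a) The total loss in the first $N$ episodes is at most $Cm^\beta N^{1-\beta}$.*

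*(b) Once every state outside $Z$ has been the start of at least $N$ completed episodes, the total loss is at least $m^\beta N^{1-\beta}/C$.*

*(c) If $\beta>0$, then once every state outside $Z$ has been the start of at least $C$ completed episodes, the total loss is at least $m^{1/d_{\max}}/C$.*

PROOF. Take the final blocks and weights, calibrated at the $\phi$ of Lemma 6. By Lemmas 2 and 6, we can ensure that $N_0\ge|S||A|m\phi$.

For (a), let $t$ be an early timestep in the first $N$ episodes. The agent leaves $Z$ only by a restart or an unsafe pair, so by (E1) it has entered $Z$ at most $N+O(1)$ times. Every block reaches $Z$ in the final tight graph. Applying Lemma 5 to the set of all blocks gives $\Lambda\lesssim\phi+N/m\lesssim N/m$. Since $\min w=1-\beta$, every state satisfies

$$D_t(s)\lesssim(N/m)^{1-\beta}.$$

We have $\beta<1$ and $N\le m/C$. For large $C$, (E2) therefore shows that all timesteps in these episodes are early. By Lemma 3(b), each lossy pair $(s,a)$ has $n_t(s,a)\lesssim1+mD_t(s)$. Summing over these pairs proves (a).

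For (b), let $t$ be the timestep in question. If it is not early, then (E2) and (7) give $L_t\gtrsim m$, which suffices. Otherwise, every block has been left at least $N$ times, so its flow is at least $N/(|S||A|m)\ge\phi$. By (10), a state of least weight has $D_t(s)\gtrsim(N/m)^{1-\beta}$. Now apply (7).

For (c), we may again assume that $t$ is early. Use the initial blocks and weights, and let $X$ be the first set merged. The agent has left $X$ at least $C$ times, so some pair $(s,a)$ that can leave $X$ has been tried at least $n_1$ times. This action is not delaying, so Lemma 4 gives $D_t(s)\gtrsim m^{-(d(s)-1)}$. Hence $\ell_t(s)\gtrsim m^{-1+1/d_{\max}}$. Lemma 5, with $\phi=n_1/m$, extends this bound to all of $X$. As shown in Lemma 2, $X$ contains a state of depth 1, whose level equals its deficit. Applying (7) completes the proof. $\square$

In particular, if episodes start in each state outside $Z$ in turn, then the loss after $N$ episodes is $\Theta(m^\beta N^{1-\beta})$ for $2kN_0\le N\le m/C$. A single unending episode loses $O(1)$ if $\beta=0$, and at most $m^\beta(\ln m)^{O(1)}$ otherwise.

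Parts (a) and (c), together with Lemma 2, characterise invariance. The loss is bounded in probability as $m\to\infty$, for every fixed number of episodes and every choice of starts, *if and only if the haven is reachable from every state through delaying actions*.

It remains to consider MDPs without a haven.

**THEOREM 2.** *Let $M$ be communicating with $Z=\emptyset$, and let $0<\delta<1$. For every sufficiently large $m$, with probability at least $1-\delta$, a tempered learner tries every pair $\Omega(m)$ times. If some pair has $Q^*(s,a)<V^*(s)-\epsilon$, it therefore makes $\Omega(m)$ $\epsilon$-mistakes.*

PROOF. All pairs are unsafe, so there is a last early timestep $t$. By (E2), some state has $D_t(s)\gtrsim1$. At any such state, Lemma 3(a) shows that every action has been tried $\gtrsim m$ times. Each successor has then been visited $\gtrsim m$ times, so one of its actions has been tried $\gtrsim m$ times. By Lemma 4, its deficit is also $\gtrsim1$. Repeating this at most $|S|$ times reaches every state. $\square$

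## 4. EXAMPLES

We apply the results to the two tasks of [8] and to two new families of MDPs. The new families show that both bounds in Lemma 2 are attained.

### 4.1 SixArms and Anchor

In each of these tasks, the largest reward can be collected forever in one state, and every action in every other state pays less. If $R_{\max}$ equals that reward, all states outside the haven have depth 1, so all their actions are delaying. Thus $\beta=0$, and Theorem 1 bounds the loss independently of $m$, in agreement with the experiments.

This conclusion depends on knowing the largest reward exactly. If the agent is given any larger bound, every pair becomes lossy and the haven disappears. SixArms is communicating, so Theorem 2 then shows that V-MAX eventually tries each of its poor actions $\Omega(m)$ times.

### 4.2 Detour

Fix integers $1\le j<h$. From a hub, one action begins a deterministic loop of $h$ steps back to the hub. The other begins a separate deterministic path of $j$ steps to an absorbing haven. The two actions coincide in all other states. Only the last step of the loop and the last step of the path are lossy.

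The hub has depth $h$, and only the loop is delaying. Algorithm 1 merges the loop, whose only exit is the second action at the hub. It then rescales the loop by $j/h$ and stops, so

$$\beta=1-j/h.$$

Hence every rational in $(0,1)$ is the exponent of a deterministic MDP with two actions. The choice $j=h-1$ attains the lower bound $1/d_{\max}$.

### 4.3 Ladder

Ladder has states $1,\dots,k$, with $k\ge2$, and one absorbing haven state in which both actions are lossless. The action *up* loses 1 and leads from $i$ to $i+1$. In state $k$, it instead reaches the haven with probability $\eta\in(0,1)$ and otherwise stays put. The action *down* leads from $i$ to $i-1$ without loss. In state 1, it instead loses 1 and stays put.

Here $d(i)=i$. After $i-1$ merges, the states $1,\dots,i$ form a block with weights $2^{1-i},\dots,\frac12,1$, and state $i+1$ has weight 2. The next iteration merges them and halves their weights. Thus $\beta=1-2^{1-k}$, which attains the upper bound in Lemma 2. For V-MAX, this exponent appears in a single episode and with an absolute constant.

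**THEOREM 3.** *Start V-MAX in state 1 of Ladder, with any $m$ and any tie-breaking rule. With probability at least $1-\eta$, it either never reaches the haven or takes down in state 1 at least $\frac13m^{1-2^{1-k}}$ times. In both cases, its total loss is at least this number.*

PROOF. With probability $1-\eta$, the first outcome drawn for *up* in state $k$ is a failure. If the haven is never reached, the loss is infinite. Otherwise, let $t$ be the timestep of the second try of this pair. Write $\Delta_i=D_t(i)$ and $u_i=\min(n_t(i,\textit{up}),m)/m$. Since *up* is greedy at $t$, we have $\Delta_k\ge1/m$.

The agent has descended from $i+1$ at most as often as it has climbed from $i$. By (1) and monotonicity, $\Delta_{i+1}\le u_i\Delta_i$. In particular, $\Delta_i\ge1/m$ for all $i$.

At its latest try, *up* in state $i$ was greedy and had a deficit of at least $u_i-1/m$. Hence $u_i\le\Delta_i+1/m\le2\Delta_i$, and so

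$$2\Delta_{i+1}\le(2\Delta_i)^2.$$

It follows that $2\Delta_1\ge z$, where $z=m^{-2^{1-k}}\le1$. Finally, let $n=n_t(1,\textit{down})$. Equation 1 gives $\Delta_1\le(n/m)(1+\Delta_1)$, and thus $n\ge mz/(2+z)\ge mz/3$. $\square$

For $k\ge1+\log_2\log_2m$, this loss is at least $m/6$. The steps counted are also mistakes in the PAC sense. The true deficits $D^*=V_{\max}-V^*$ satisfy $D^*(2)\le\gamma D^*(1)$ and $D^*(1)\ge1$. Hence *down* in state 1 is suboptimal by $\gamma(D^*(1)-D^*(2))\ge\gamma(1-\gamma)$.

Now consider R-MAX with the tie-breaking rule of [8], which prefers the less-tried action. Until some pair has been tried $m$ times, all values are tied, so the two counts in each state differ by at most one. Consequently,

$$n(i,\textit{up})\le n(i+1,\textit{down})+1\le n(i+1,\textit{up})+2.$$

Let $J$ be the number of tries of *up* in state $k$ needed for success, which is geometric with mean $1/\eta$. If $J+2k<m$, then no count outside the haven exceeds $J+2k$, and R-MAX loses at most $(k+1)(J+2k)$.

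On Ladder, it is therefore R-MAX whose performance is invariant to $m$. Rao and Whiteson hoped to show that V-MAX dominates R-MAX when both have the same empirical model. This example shows that no such dominance holds over whole runs, even up to a constant factor, in either loss or mistakes.

## 5. FUTURE WORK AND CONCLUSIONS

Several questions remain. The constants in Theorems 1 and 2 depend on the MDP and may grow very quickly with its size, so $\beta=0$ does not by itself imply efficient exploration. For a single episode from a given start, $\beta$ is in general only an upper bound, since the agent may avoid the worst trap. We also do not know whether the polylogarithmic threshold $N_0$ can be lowered, or whether $\beta$ can be computed in polynomial time, although testing whether it is zero requires only graph search.

Overall, the invariance observed for V-MAX is real, but it requires the reward bound to be sustainable and the route to it to agree with postponing losses. Without the first condition, a communicating MDP forces $\Omega(m)$ tries of every action. Without the second, the loss follows a power law with a rational exponent that can be exponentially close to 1 in the number of states. The same conclusions apply to the step size of optimistically initialised Q-learning.
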